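# Pooling Beats Per-Pair Tuning: The Bias-Variance Joint Optimum on Data Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

When feedback is missing not at random, unbiased estimators of prediction error have large variance at small propensities. Ha et al. therefore minimize a weighted sum of bias and variance separately for each user-item pair. We ask how small this objective can be over all estimators, and determine its worst-case optimum for bounded errors, with a remainder that vanishes uniformly in the propensities. The optimal value is a sum of per-pair terms, each given by a damped pendulum equation. Yet no per-pair estimator attains it. It is attained by pooling similar pairs and applying a nonlinear map to their self-normalized mean. Pooling raises the benefit of a pair with small propensity $p$ from order $p$ to order $\sqrt p$. We also determine the asymptotic frontier between worst-case bias and worst-case variance. At equal bias, nonlinear estimators can divide the variance of the best affine estimator by up to $\pi^2/4$, and this constant is sharp.

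## 1 Introduction

Logged feedback in recommendation and advertising covers a small part of the user-item matrix. Its entries are revealed with unequal probabilities, called propensities, so the data are missing not at random (MNAR). The resulting selection bias is usually corrected by error imputation [2], inverse propensity scoring (IPS) [3], or doubly robust (DR) estimation [4].

However, the variances of IPS and DR diverge as a propensity tends to zero. Ha et al. [1] respond by making a weighted sum of bias and variance the design objective. Their dynamic estimators optimize one weight for each pair. This leaves open whether the objective can be minimized one pair at a time. Existing optimality results do not decide the matter. They concern unbiased estimators [10, 12], mean squared error [8, 9, 15, 16], or Gaussian models, where affine estimators are exactly optimal [11].

In this paper, we solve the joint optimization problem to first order with no restriction on the estimator. Our contributions are as follows.

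1. We prove a finite-sample lower bound for every estimator and every propensity vector. It is strictly smaller than the best per-pair value, and at least half of it.
2. We construct pooled estimators that attain this bound asymptotically, without a lower bound on the propensities.
3. We find the optimum among affine estimators, which include self-normalized ones. It lies strictly between the other two values.
4. We determine the frontier between worst-case bias and worst-case variance, and the sharp factor $\pi^2/4$ by which affine estimators can miss it.

## 2 Preliminaries

**Data missing not at random.** Write $j=(u,i)$ for a pair in $\mathcal D$, and let $n=|\mathcal D|$. The indicators $O=(o_j)$ are independent, with known propensities $p_j=\Pr(o_j=1)\in(0,1)$. The prediction error $e_j$ is a fixed number, seen only when $o_j=1$. It lies within a known radius $a_j>0$ of a fixed imputed error:
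$$e_j=\hat e_j+a_jx_j,\qquad x\in[-1,1]^n .$$
Worst cases are taken over $x$ with the propensities held fixed. Our lower bounds use only $x\in\{-1,1\}^n$, so they also cover binary labels, where each $e_j$ has two possible values.

Every estimator of $L_{\rm real}=\frac1n\sum_je_j$ can be written as $L=\frac1n(\sum_j\hat e_j+T)$, where $T$ is a real function of $O$ and the observed $x_j$. We work with $T$, and set
$$b_T(x)=\Big|\mathbb E_O[T]-\sum_ja_jx_j\Big|=n\,{\rm Bias}(L),\qquad v_T(x)=\mathbb V_O[T]=n^2\,\mathbb V_O[L].$$
Randomization cannot help, since averaging over it preserves the mean and does not increase the variance.

We call $T$ *per-pair* if $T=\sum_jT_j(o_j,o_jx_j)$. This class contains the general regularized form and the dynamic estimators of [1, Eqs. (1) and (2)]. We call $T$ *affine* if $T=W_0(O)+\sum_jW_j(O)o_jx_j$. This class allows self-normalized weights and any regularizer that depends on $O$. Both classes contain
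$$T_c=\sum_jc_j\frac{o_j}{p_j}a_jx_j,\qquad c\in\mathbb R^n,$$
which is DR when every $c_j=1$.

**Bias-variance joint optimization.** Let $B(T)=\sup_xb_T(x)$ and $V(T)=\sup_xv_T(x)$. For $w>0$, define
$$R(T)=\sup_x\{b_T(x)+w\,v_T(x)\},\qquad R^\sharp(T)=B(T)+w\,V(T).$$
Up to scaling, $R$ is the worst case of the objective $w_1{\rm Bias}(L)+w_2\mathbb V_O[L]$ of [1]. The criterion $R^\sharp$ traces the bias-variance frontier as $w$ varies. Throughout,
$$s_j=\frac{1-p_j}{p_j},\qquad \kappa_j=wa_js_j,\qquad \Lambda=\max\{1,\,w\max_ja_j\}.$$
We address two questions.

1. *What are the smallest values of $R$ and $R^\sharp$ over all estimators?*
2. *Do these values, and the estimators that attain them, decompose over pairs?*

## 3 Pooled Framework for Bias-Variance Joint Optimization

We first compare per-pair designs with a bound that applies to all estimators. We then attain that bound by pooling, and finally treat the frontier. All proofs are in the appendices.

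### 3.1 Limitations of Per-Pair Designs

> **Core Results**
>
> 1) Clipped weights are exactly optimal among per-pair estimators.
>
> 2) Unrestricted estimators are governed by a different one-dimensional problem, whose value is strictly smaller.

Define
$$\phi_{\rm pair}(\kappa)=\min_{c}\{|1-c|+\kappa c^2\}=\begin{cases}\kappa,&\kappa\le1/2,\\ 1-1/(4\kappa),&\kappa>1/2.\end{cases}$$

**Proposition 3.1 (Best Per-Pair Estimator).** *If $T$ is per-pair or affine, some $T_c$ has $B(T_c)\le B(T)$ and $V(T_c)\le V(T)$. The minimum of $R$ over per-pair estimators, and the minimum of $R^\sharp$ over either class, all equal $\sum_ja_j\phi_{\rm pair}(\kappa_j)$. They are attained by $T_c$ with $c_j=\min\{1,1/(2\kappa_j)\}$.*

For $a_j=1$, this estimator gives an observed pair the weight $1/\max\{p_j,2w(1-p_j)\}$. When $w=w_2/w_1\le1/2$, that is exactly the D-DR weight of [1, Theorem 3.5] with $f(p)=p$. No other per-pair function or per-pair regularizer can improve its worst case.

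To handle arbitrary estimators, fix $t\in[-1,1]^n$. Let $X\in\{-1,1\}^n$ have independent coordinates with means $t_j$, independently of $O$. Let $M(t)$ be the mean of $T$ over both $X$ and $O$. It is a multilinear polynomial in $t$.

**Lemma 3.2 (Information Inequality).** *Every estimator satisfies*
$$\mathbb E_t[v_T(X)]\ \ge\ \sum_js_j(1-t_j^2)\,(\partial_jM(t))^2 .$$

The factor $1-t_j^2$ suggests that variance can be small where shrinkage bias is largest. For a *profile* $m\in C^1[-1,1]$, put
$$F_\kappa[m](t)=|t-m(t)|+\kappa(1-t^2)m'(t)^2,$$
and define
$$\phi(\kappa)=\inf_m\max_{|t|\le1}F_\kappa[m](t),\qquad \phi_{\rm aff}(\kappa)=\min_{c}\max_{|t|\le1}F_\kappa[ct](t).$$

**Proposition 3.3 (Optimal Profile).** *For each $\kappa>0$ there is a nonincreasing Lipschitz function $q:[0,1]\to(0,1)$ such that*
$$2\kappa(1-t^2)\,qq'=q+2\kappa tq^2-1\ \text{ on }[0,1),\qquad q(1)=\frac2{1+\sqrt{1+8\kappa}}.\tag{1}$$
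*The profile $m_\kappa(t)=\int_0^tq(|z|)\,dz$ is optimal, and*
$$F_\kappa[m_\kappa]\equiv\phi(\kappa)=\kappa q(0)^2=1-\int_0^1q(t)\,dt .\tag{2}$$

Equation (1) is the damped pendulum equation $\ddot y+\dot y=2\kappa\sin y$ in other coordinates. Let this pendulum fall from the upright position. Then $\phi(\kappa)$ is the fraction of the released potential energy that remains as kinetic energy when it passes the horizontal (Appendix B).

**Proposition 3.4 (Strict Gaps).** *For every $\kappa>0$,*
$$\phi(\kappa)<\phi_{\rm aff}(\kappa)<\phi_{\rm pair}(\kappa)\le2\phi(\kappa).$$
*As $\kappa\to\infty$,*
$$1-\phi(\kappa)\sim\frac{2(\sqrt2-1)}{\sqrt\kappa},\qquad 1-\phi_{\rm aff}(\kappa)\sim\frac1{\sqrt{2\kappa}},\qquad 1-\phi_{\rm pair}(\kappa)=\frac1{4\kappa}.$$

Ignoring a pair costs $1$ per unit of radius, so these differences measure the benefit of using it. For fixed $w$ and $a_j$, the first two are of order $\sqrt{p_j}$ and the last is of order $p_j$.

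### 3.2 Pooled Estimator Designs

> **Core Results**
>
> 3) To first order, the optimum over all estimators is $\sum_ja_j\phi(\kappa_j)$.
>
> 4) The optimal value decomposes over pairs, but an optimal estimator must pool them.

**Design principle of pooled estimators.** Choose an integer $k\ge1$, an exponent $\gamma\in\{1,2\}$, and a profile $m_g$ for each point $g$ of the grid
$$\mathcal G=\{l/k^2:k<l\le k^2\}\cup\{(k/l)^\gamma:1\le l<k\},$$
where $l$ is an integer. Pairs are treated in three ways.

- If $\kappa_j\le1/k$, keep the DR term.
- If $\kappa_j>k^\gamma$, use the imputed error only.
- Otherwise, round $\kappa_j$ up to the nearest $g\in\mathcal G$ and place $j$ in the block $\mathcal D_g$.

For each nonempty block, let
$$A_g=\sum_{j\in\mathcal D_g}a_j,\qquad \hat t_g=\frac{\sum_{j\in\mathcal D_g}o_ja_jx_j/p_j}{\sum_{j\in\mathcal D_g}o_ja_j/p_j},$$
with $0/0=0$. The pooled estimator is
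$$T_{\rm pool}=\sum_{j:\,\kappa_j\le1/k}\frac{o_j}{p_j}a_jx_j+\sum_gA_g\,m_g(\hat t_g).\tag{3}$$

Below, $C$ denotes an absolute constant.

**Theorem 3.5 (Joint Optimum).** *Let $J=\sum_ja_j\phi(\kappa_j)$ and $\eta=\Lambda^2/(wJ)$. For all $n$, propensities, radii and $w$,*
$$J\ \le\ \inf_TR(T)\ \le\ (1+C\eta^{1/4})\,J .$$
*The estimator (3) satisfies the upper bound with $\gamma=2$, $k=\lceil\eta^{-1/4}\rceil$ and the profiles of Proposition 3.3. The same statements hold within the affine class, with $\phi_{\rm aff}$ in place of $\phi$ and with the optimal linear profiles.*

Since $\phi\le1$, for fixed $w$ and bounded radii we obtain
$$\frac1n\inf_TR(T)=\frac1n\sum_ja_j\,\phi\Big(wa_j\frac{1-p_j}{p_j}\Big)+O(n^{-1/4}),$$
uniformly over $p\in(0,1)^n$. Some remainder is necessary, because every estimator is per-pair when $n=1$. By Proposition 3.4, the clipped rule is within a factor $2$ of optimal at every sample size.

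### 3.3 The Bias-Variance Frontier

The set of attainable bounds on $(B,V)$ is convex, since estimators can be averaged. The optima of $R^\sharp$ over all $w$ therefore describe its frontier. Define
$$\phi_\sharp(\kappa)=\max_{0\le\theta\le\pi/2}\Big\{\sin\theta-\frac{\theta^2}{4\kappa}\Big\}.$$
The maximizer solves $\theta=2\kappa\cos\theta$. For this $\theta$, let $m^\sharp_\kappa$ be the odd profile with
$$(m^\sharp_\kappa)'(t)=\min\Big\{1,\frac{\cos\theta}{\sqrt{1-t^2}}\Big\}.$$
It equals $\cos\theta\cdot\arcsin t$ for $|t|\le\sin\theta$ and has slope one elsewhere.

**Theorem 3.6 (Frontier).** *Every estimator with finite $V(T)$ satisfies, for all $(\theta_j)\in[0,\pi/2]^n$,*
$$B(T)+\Big(V(T)\sum_j\frac{\theta_j^2}{s_j}\Big)^{1/2}\ \ge\ \sum_ja_j\sin\theta_j .\tag{4}$$
*Moreover, with $J=\sum_ja_j\phi_\sharp(\kappa_j)$ and $\eta=\Lambda^2/(wJ)$,*
$$J\ \le\ \inf_TR^\sharp(T)\ \le\ (1+C\eta^{1/8})\,J .$$
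*The estimator (3) satisfies the upper bound with $\gamma=1$, $k=\lceil\eta^{-1/8}\rceil$ and the profiles $m_g^\sharp$.*

Since $\phi_{\rm pair}(\kappa)=\max_{0\le t\le1}\{t-t^2/(4\kappa)\}$ and $\sin\theta<\theta$ for $\theta>0$, we have $\phi_\sharp<\phi_{\rm pair}$. Thus affine estimators miss the asymptotic frontier at every weight.

**Corollary 3.7 (Sharp Price of Affine Estimation).** *For every estimator $T$ there is $c\in[0,1]^n$ with*
$$B(T_c)\le B(T),\qquad V(T_c)\le\frac{\pi^2}4\,V(T).$$
*The constant cannot be lowered, even if $T_c$ may be replaced by any per-pair or affine estimator.*

## 4 Worked Examples

The following calculations address three questions. We report no experiments on data. **Q1:** Can pooling help in small problems? **Q2:** How large is the limiting gain? **Q3:** How much variance does a small bias remove? Throughout this section, $a_j=1$.

### 4.1 Objective Comparison (for Q1 and Q2)

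Take two pairs with $p_j=1/2$ and $w=1$. The best per-pair value is $3/2$. Let $T=0$ if neither pair is observed, $T=\frac32x_j$ if only $j$ is observed, and $T=x_1+x_2$ if both are. The function $b_T+v_T$ is convex in $x$. It equals $21/16$ at $\pm(1,1)$ and $9/8$ at $\pm(1,-1)$. Hence $R(T)=21/16<3/2$.

Next take $w=0.1$, the weight ratio used in the main experiments of [1], and $p_j=1/11$. Then $\kappa_j=1$ and $\phi_{\rm pair}(1)=0.75$. The odd profile with $m'(t)=0.65-0.17|t|$ gives, on $[0,1]$,
$$F_1[m](t)=0.4225+0.129t-0.3086t^2+0.221t^3-0.0289t^4 .$$
All five Bernstein coefficients of this polynomial lie in $[0.42,0.455]$, so its values do too. The definition of $\phi$ and Lemma B.1 give $0.42\le\phi(1)\le0.455$. In the limit, pooling lowers the objective by more than 39%.

### 4.2 Frontier Comparison (for Q3)

Let all $s_j=s$. By (4), $V\le ns\cos^2\theta$ forces $B\ge n(\sin\theta-\theta\cos\theta)$. A single block attains this curve as $n\to\infty$; see (9) in Appendix C. At bias $B=n\beta$, the best affine variance is $ns(1-\beta)^2$.

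| $\theta$ | Bias $\beta$ | Affine $V/(ns)$ | Optimal limiting $V/(ns)$ |
|---|---|---|---|
| $\pi/12$ | 0.006 | 0.988 | 0.933 |
| $\pi/6$ | 0.047 | 0.909 | 0.750 |
| $\pi/4$ | 0.152 | 0.720 | 0.500 |
| $\pi/3$ | 0.342 | 0.432 | 0.250 |

As $\beta\to0$, the optimal relative variance reduction is asymptotic to $(3\beta)^{2/3}$, against $2\beta$ for affine estimators.

## 5 Related Work

The objective studied here and its per-pair solution come from Ha et al. [1]. Su et al. [7] also derive shrunken weights from a bias-variance bound. In off-policy evaluation, minimax mean squared error is known up to constant factors [8, 9]. The ingredients of (3) are familiar: propensity stratification [17], self-normalization [5, 6, 18], and the arcsine transformation [19]. Our contribution is the choice of profiles and the matching lower bounds.

For unbiased estimators, Godambe and Joshi [12] bound the average design variance. Aronow and Lopatto [10] prove $V\ge\sum_ja_j^2s_j$ for bounded outcomes under any design, using product priors and Bessel's inequality. Lemma 3.2 uses the same tools and allows arbitrary bias under independent sampling. In that setting, their bound is the $B=0$ endpoint of (4).

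Low [11] shows that affine estimators attain the bias-variance frontier for linear functionals in Gaussian models. Corollary 3.7 measures how far the analogous statement fails here. Derumigny and Schmidt-Hieber [14] give general bias-variance lower bounds, including bounds along paths of distributions, and we prove (4) along a path too. Applied to our mixtures, their bounds concern the variance over both $X$ and $O$, whereas sharp constants here require the variance over $O$ alone. Using an information bound as a differential inequality goes back to Hodges and Lehmann [13]. Lemma B.1 is an elementary comparison argument of the kind used for Hamilton–Jacobi equations [20].

For randomized experiments, Hull [15] and Sudijono et al. [16] show that nonlinear estimators improve minimax mean squared error. The latter identify the second-order term through an Airy equation. The relative gain there vanishes as the population grows, while the gain here persists at first order.

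## 6 Conclusions

The worst-case bias-variance objective has an asymptotically exact per-pair formula, but reaching it requires pooling and nonlinear shrinkage. Per-pair tuning loses at most a factor $2$ in the objective, and at most the sharp factor $\pi^2/4$ in variance at equal bias.

The results assume a fixed predictor, independent observations and known propensities for all pairs. They compare worst cases and do not imply improvement at every error vector. We have not optimized $C$ or the remainder exponents. The optimum when $\eta$ is not small, and the effect of estimating the propensities, remain open.

## Appendix A. Bias and Variance of General and Per-Pair Estimators

Write $\mu(x)=\mathbb E_O[T]$, so that $M(t)=\mathbb E_t[\mu(X)]$.

**Proof of Lemma 3.2.** For fixed $x$, put
$$G_j(x)=\mathbb E_O[T\mid o_j=1]-\mathbb E_O[T\mid o_j=0].$$
The variables $(o_j-p_j)/\sqrt{p_j(1-p_j)}$ are centered and orthonormal. Bessel's inequality gives
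$$v_T(x)\ge\sum_jp_j(1-p_j)G_j(x)^2.\tag{5}$$
We have $\mu(x)=\mathbb E_O[T\mid o_j=0]+p_jG_j(x)$, and the first term does not depend on $x_j$. Therefore
$$(1-t_j^2)\,\partial_jM(t)=\mathbb E_t[\mu(X)(X_j-t_j)]=p_j\,\mathbb E_t[G_j(X)(X_j-t_j)].$$
Since $X_j$ has variance $1-t_j^2$, Cauchy–Schwarz yields
$$(1-t_j^2)(\partial_jM)^2\le p_j^2\,\mathbb E_t[G_j(X)^2].$$
This also holds trivially when $|t_j|=1$. Average (5) over $X$ and substitute. ∎

**Proof of Proposition 3.1.** Direct calculation gives
$$B(T_c)=\sum_ja_j|1-c_j|,\qquad V(T_c)=\sum_ja_j^2s_jc_j^2 .$$

If $T$ is affine, then $\mu(x)=\mu_0+\sum_ja_jc_jx_j$ for some $\mu_0$ and $c$. Hence $B(T)=|\mu_0|+B(T_c)$. Lemma 3.2 at $t=0$ gives $V(T)\ge V(T_c)$.

If $T$ is per-pair, let its $j$-th term be $f_j(x_j)$ when $o_j=1$ and $h_j$ otherwise. Put $c_j=p_j(f_j(1)-f_j(-1))/(2a_j)$, and choose $x\in\{-1,1\}^n$ with $(1-c_j)x_j=|1-c_j|$. Then $\mu(x)-\mu(-x)=2\sum_ja_jc_jx_j$, so $b_T(x)+b_T(-x)\ge2B(T_c)$. Also,
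$$v_T(x)+v_T(-x)=\sum_jp_j(1-p_j)\big[(f_j(1)-h_j)^2+(f_j(-1)-h_j)^2\big]\ge2V(T_c).$$
These inequalities give $B(T)\ge B(T_c)$, $V(T)\ge V(T_c)$ and $R(T)\ge R^\sharp(T_c)$.

Finally, $R\le R^\sharp$ always, and $R^\sharp(T_c)=\sum_ja_j(|1-c_j|+\kappa_jc_j^2)$. Minimizing each term finishes the proof. ∎

## Appendix B. The Optimal Profile and the Lower Bounds

For $M\in C^1([-1,1]^n)$, define
$$\Phi[M](t)=\Big|M(t)-\sum_ja_jt_j\Big|+\sum_j\frac{\kappa_j}{a_j}(1-t_j^2)(\partial_jM(t))^2 .$$
When $n=1$ and $a_1=1$, this is $F_{\kappa_1}[M]$. For the polynomial $M$ of an estimator, Jensen's inequality and Lemma 3.2 give
$$R(T)\ge\max_t\Phi[M](t).\tag{6}$$

**Lemma B.1 (Comparison).** *Let $m_j\in C^1[0,1]$ satisfy $m_j(0)=0$, $m_j'\ge0$ and*
$$t-m_j(t)+\kappa_j(1-t^2)m_j'(t)^2\ge\ell_j\quad\text{on }[0,1].$$
*For $M\in C^1([-1,1]^n)$, put $D(t)=M(t)-\sum_ja_jm_j(t_j)$ on $[0,1]^n$. Then*
$$\max\Phi[M]\ge\sum_ja_j\ell_j-\min D\qquad\text{and}\qquad\max\Phi[M]\ge\sum_ja_j\ell_j .$$

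*Proof.* Let $t$ minimize $D$. If $t_j<1$, then $\partial_jD(t)\ge0$, so $\partial_jM(t)\ge a_jm_j'(t_j)\ge0$. If $t_j=1$, the factor $1-t_j^2$ vanishes. Hence
$$\Phi[M](t)\ge\sum_ja_j\big[t_j-m_j(t_j)+\kappa_j(1-t_j^2)m_j'(t_j)^2\big]-D(t),$$
which proves the first claim.

Replacing $M(t)$ by $-M(-t)$ preserves $\max\Phi[M]$, so for the second claim we may assume $M(0)\le0$. Then $\min D\le D(0)\le0$. ∎

**Proof of Proposition 3.3.** Let $\rho(t)=2/(1+\sqrt{1+8\kappa t})$, the positive root of $q+2\kappa tq^2=1$. For $\tau\in(0,1)$, solve the differential equation in (1) backward from $q_\tau(\tau)=\rho(\tau)$.

For any positive solution, divide the equation by $q$ and differentiate. The function $\nu=-q'$ then satisfies
$$\nu'=\alpha(\nu-\beta),\qquad \alpha=\frac{6\kappa t+q^{-2}}{2\kappa(1-t^2)}>0,\qquad 0<\beta=\frac{2\kappa q}{6\kappa t+q^{-2}}\le2\kappa q^3.\tag{7}$$
For $q_\tau$ we have $\nu(\tau)=0$, so
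$$\nu(t)=\int_t^\tau\alpha(z)\beta(z)\,e^{-\int_t^z\alpha}\,dz\ \in\ \Big[0,\ \sup_{[t,\tau]}\beta\Big].$$
Thus $q_\tau$ is nonincreasing and at least $\rho(1)$. Since $q_\tau'\le0$, the equation also gives $q_\tau(t)\le\rho(t)\le1$. The solution therefore extends to all of $[0,\tau]$, with Lipschitz constant at most $2\kappa q_\tau(0)^3\le2\kappa$.

Extend $q_\tau$ by a constant to $[\tau,1]$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly as $\tau\to1$. The limit $q$ is nonincreasing, takes values in $[\rho(1),1]$, and has $q(1)=\rho(1)$. Passing to the limit in the integrated equation proves (1). If $q(0)=1$, then (1) gives $\nu(0)=0$ and (7) gives $\nu'(0)<0$, contradicting $\nu\ge0$. Hence $q<1$.

On $[0,1]$ we have $F_\kappa[m_\kappa]=t-m_\kappa+\kappa(1-t^2)q^2$. Its derivative vanishes by (1), and by symmetry it is constant on $[-1,1]$. Lemma B.1 with $n=1$ shows that this constant is $\phi(\kappa)$. Evaluating at $0$ and $1$ gives (2).

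For later use, $\kappa q(0)^2=\phi(\kappa)\le1$ implies
$$q(0)\le\min\{1,\kappa^{-1/2}\},\qquad {\rm Lip}(q)\le2\kappa q(0)^3\le2q(0).\tag{8}$$
This completes the proof. ∎

**The pendulum.** For nonpositive times, let $y$ solve $\dot y=2\kappa q(\cos y)\sin y$ with $y(0)=\pi/2$. Both $y$ and $\dot y$ tend to $0$ in the infinite past. By (2),
$$\dot y^2/(4\kappa)=\phi(\kappa)-\cos y+m_\kappa(\cos y).$$
Differentiating gives $\ddot y=2\kappa\sin y-\dot y$. At $y=\pi/2$ the kinetic energy $\dot y^2/2$ equals $2\kappa\phi(\kappa)$, while the potential $2\kappa\cos y$ has dropped by $2\kappa$.

**Proof of Proposition 3.4.** Write $F=F_\kappa[ct]$.

*First inequality.* If $c>q(0)$, then $F(0)>\phi$. If $c=q(0)$, then $F(0)=\phi$ and $F'(0+)=1-q(0)>0$. If $c<q(0)$, then $ct-m_\kappa(t)$ has a negative minimum on $[0,1]$, and Lemma B.1 gives $\max F>\phi$. The minimum over $c$ is attained, so $\phi<\phi_{\rm aff}$.

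*Second inequality.* For $0<c<1$ we have $\max F<1-c+\kappa c^2$, which settles $\kappa>1/2$. Also $\max F\le\kappa c^2+(1-c)^2/(4\kappa c^2)$. This is below $\kappa$ for $c$ slightly below $1$, which settles $\kappa\le1/2$.

*Third inequality.* By (2) and monotonicity, $1-q(0)\le\phi$. Hence $\phi_{\rm pair}\le1-q(0)+\kappa q(0)^2\le2\phi$.

*Asymptotics of $\phi$.* Equation (2) gives $\kappa(1-t^2)q(t)^2=\int_t^1(1-q)$. With (8), this yields
$$1-\kappa^{-1/2}\le\kappa(1+t)q(t)^2\le1 .$$
Hence $1-\phi=\int_0^1q\sim\kappa^{-1/2}\int_0^1(1+t)^{-1/2}dt=2(\sqrt2-1)\kappa^{-1/2}$.

*Asymptotics of $\phi_{\rm aff}$.* For $c=\rho(1)$, the function $F$ increases on $[0,1]$. So $1-\phi_{\rm aff}\ge\rho(1)\sim(2\kappa)^{-1/2}$. Conversely, an optimal $c$ has $F\le\phi_{\rm aff}\le1$. Evaluating at $1$ and $0$ gives $1-\phi_{\rm aff}\le c\le\kappa^{-1/2}$. For fixed $t\in(0,1)$, the bound $F(t)\le1$ gives $\kappa c^2\le(1-t+ct)/(1-t^2)$. Letting $\kappa\to\infty$ and then $t\to1$ shows $\limsup\kappa c^2\le1/2$. ∎

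**Proof of the lower bounds in Theorem 3.5.** For general $T$, combine (6) with Lemma B.1, taking $m_j=m_{\kappa_j}$ and $\ell_j=\phi(\kappa_j)$.

For affine $T$, we have $M(t)=\mu_0+\sum_ja_jc_jt_j$. Choose each $|t_j|$ to maximize the even function $F_{\kappa_j}[c_jt]$. Choose the signs so that $\mu_0$ and all $(c_j-1)t_j$ have a common sign. Then $\Phi[M](t)\ge\sum_ja_j\phi_{\rm aff}(\kappa_j)$, and (6) applies. ∎

**Proof of the lower bounds in Theorem 3.6.** Let $f(z)=M\big((\sin z\theta_j)_j\big)$ for $|z|\le1$. Cauchy–Schwarz and Lemma 3.2 give
$$f'(z)^2=\Big(\sum_j\theta_j\cos(z\theta_j)\,\partial_jM\Big)^2\le V(T)\sum_j\frac{\theta_j^2}{s_j}.$$
The bias bound gives $f(1)-f(-1)\ge2\sum_ja_j\sin\theta_j-2B(T)$. Together these prove (4).

The square root in (4) is at most $wV(T)+\sum_ja_j\theta_j^2/(4\kappa_j)$. Maximizing over each $\theta_j$ gives $R^\sharp(T)\ge J$. ∎

## Appendix C. Proofs of Properties for Pooled Estimators

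Below, $\|\cdot\|_r$ is the $L^r$ norm over $O$ at fixed $x$.

**Lemma C.1 (One Block).** *Consider a block with $\kappa_j\le g$ for all its pairs. Let $A=\sum a_j$, $t=A^{-1}\sum a_jx_j$ and $H=\max\{g/w,\max a_j\}$, and let $\hat t$ be its self-normalized mean. Suppose $|m'|\le P$ and ${\rm Lip}(m')\le K$. Then*
$$A\,m(\hat t)=A\,m(t)+m'(t)Z+\mathcal E,$$
*where*
$$\mathbb E_O[Z]=0,\qquad \mathbb E_O[Z^2]\le gA(1-t^2)/w,\qquad \|\mathcal E\|_2\le(8P+12K)H .$$

*Proof.* Let $\xi_j=a_j(o_j/p_j-1)$. These variables are independent and centered, with $|\xi_j|\le H$ and $\mathbb E_O[\xi_j^2]=a_j^2s_j\le a_jg/w$. Put
$$Y=\sum\xi_j,\qquad Z=\sum\xi_j(x_j-t),\qquad \Delta=\hat t-t .$$
The bound on $\mathbb E_O[Z^2]$ follows from $\sum a_j(x_j-t)^2\le A(1-t^2)$. Both $Y$ and $Z$ have second moment at most $AH$. Moreover, $|\Delta|\le2$ and $Z=(A+Y)\Delta$, including when no pair is observed.

If $A<H$, then $\|\mathcal E\|_2\le2PA+P\sqrt{AH}\le3PH$.

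Suppose $A\ge H$. The summands of $Y$ and $Z$ are bounded by $2H$, so each sum has fourth moment at most $3(AH)^2+4H^2\cdot AH\le7A^2H^2$. Put $Q=(7A^2H^2)^{1/4}$. From $A\Delta=Z-\Delta Y$ we get $\|\Delta\|_4\le3Q/A$. Finally,
$$\mathcal E=A\big[m(\hat t)-m(t)-m'(t)\Delta\big]-m'(t)\Delta Y,$$
so
$$\|\mathcal E\|_2\le\tfrac12KA\|\Delta\|_4^2+P\|\Delta\|_4\|Y\|_4\le\sqrt7\,\big(\tfrac92K+3P\big)H\le(8P+12K)H. \qquad∎$$

We next record the cost of the profile $m=m_\kappa^\sharp$. With $\theta=2\kappa\cos\theta$, its definition gives
$$\max|t-m(t)|=\sin\theta-\theta\cos\theta,\qquad \max\,(1-t^2)m'(t)^2=\cos^2\theta .$$
The first quantity plus $\kappa$ times the second equals $\phi_\sharp(\kappa)$. In particular, $\phi_\sharp\ge\phi$.

**Lemma C.2 (Regularity).** *Let $(\psi,\gamma,d)$ be $(\phi,2,1)$, $(\phi_{\rm aff},2,1)$ or $(\phi_\sharp,1,3)$, and set $\psi(\infty)=1$. Then:*

*(a) $\psi(\kappa)\ge\kappa/(1+\kappa)^2$ for all $\kappa$, and $\psi(\kappa)\ge3/8$ for $\kappa\ge1$.*

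*(b) $\psi(\lambda\kappa)\le\lambda\psi(\kappa)$ for $\lambda\ge1$.*

*(c) $\psi(g)-\psi(\kappa)\le\kappa^{-1/\gamma}-g^{-1/\gamma}$ for $\kappa\le g\le\infty$.*

*(d) The associated profile at $\kappa$ satisfies $(8P+12K)\max\{1,\kappa\}\le116\max\{1,\kappa\}^{d/\gamma}$.*

*Proof.* Since $\psi\ge\phi$, it suffices to prove (a) for $\phi$. From $1-q(0)\le\kappa q(0)^2\le\kappa q(0)$ we get $q(0)\ge1/(1+\kappa)$, which gives the first bound. The second follows from $\phi\ge\phi_{\rm pair}/2$.

Let $\psi$ be $\phi$ or $\phi_{\rm aff}$. Part (b) holds because $F_{\lambda\kappa}\le\lambda F_\kappa$. The optimal profile $m$ admits $P=\min\{1,\kappa^{-1/2}\}$ and $K=2P$. For $\phi$ this is (8), and for $\phi_{\rm aff}$ it follows from $\kappa c^2\le\phi_{\rm aff}\le\min\{1,\kappa\}$. This proves (d).

For (c), use the profile $\sqrt{\kappa/g}\,m$ at the parameter $g$. The variance term is unchanged. Since $|m|\le\kappa^{-1/2}$, the bias term grows by at most $\kappa^{-1/2}-g^{-1/2}$. The case $g=\infty$ follows from $\psi(\kappa)\ge1-m(1)$.

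Now let $\psi=\phi_\sharp$. Part (b) follows from $\sin\theta\le\lambda\sin(\theta/\lambda)$, and (c) from $\theta^2/4\le1$. For (d), we may take $P=1$ and $K=\cos^{-2}\theta$. Since $\cos\theta\ge1-\theta=1-2\kappa\cos\theta$, we have $K\le(1+2\kappa)^2\le9\max\{1,\kappa\}^2$. ∎

**Proof of the upper bounds in Theorems 3.5 and 3.6.** Fix one case of Lemma C.2. Let $J=\sum_ja_j\psi(\kappa_j)$, $\eta=\Lambda^2/(wJ)$ and $k=\lceil\eta^{-1/(2d+2)}\rceil$. With linear profiles, the estimator (3) is affine, as required.

*Step 1: rounding.* Put
$$J'=\sum_{\kappa_j\le1/k}a_j\kappa_j+\sum_gA_g\psi(g)+\sum_{\kappa_j>k^\gamma}a_j .$$
We compare each pair's cost per unit of radius with $\psi(\kappa_j)$.

- If $\kappa_j\le1/k$, part (a) gives $\kappa_j\le(1+3/k)\psi(\kappa_j)$.
- If $1/k<\kappa_j\le1$, its grid point satisfies $g\le(1+1/k)\kappa_j$, and (b) applies.
- If $\kappa_j>1$, part (c) bounds the increase by $1/k$, which is at most $3\psi(\kappa_j)/k$ by (a).

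Hence $J'\le(1+3/k)J\le4J$. If $\eta\ge1$, then $k=1$ and there are no blocks. The objective is then at most $J'$, which suffices. Assume from now on that $\eta<1$.

*Step 2: remainders.* In block $g$ we have $H\le\Lambda\max\{1,g\}/w$. Lemmas C.1 and C.2(d) bound its remainder by
$$r_g=116\,(\Lambda/w)\max\{1,g\}^{d/\gamma}.$$
The grid satisfies
$$\sum_g\max\{1,g\}^{2d/\gamma}\le k^2+\sum_{l\ge1}(k/l)^{2d}\le3k^{2d}.$$
Since $\Lambda\ge1$, both $\sum_gr_g$ and $w\sum_gr_g^2$ are at most $C_0k^{2d}\eta J$, where $C_0=3\cdot116^2$.

*Step 3: combining blocks.* Let $t_g$ be the true weighted mean of block $g$, and define
$$b^0=\sum_{\kappa_j>k^\gamma}a_j+\sum_gA_g|t_g-m_g(t_g)|,$$
$$wv^0=\sum_{\kappa_j\le1/k}a_j\kappa_j+\sum_gA_g\,g\,(1-t_g^2)\,m_g'(t_g)^2 .$$
The terms of (3) are independent. Lemma C.1 and the triangle inequality give
$$b_T\le b^0+\sum_gr_g,\qquad \sqrt{v_T}\le\sqrt{v^0}+\Big(\sum_gr_g^2\Big)^{1/2}.$$
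In the first two cases, $\sup_x(b^0+wv^0)\le J'$. In the third, $\sup_xb^0+w\sup_xv^0\le J'$. In all cases $wv^0\le4J$, so the relevant objective is at most
$$J\Big(1+\frac3k+4\sqrt{C_0}\,k^d\sqrt\eta+2C_0k^{2d}\eta\Big).$$
Put $\varepsilon=\eta^{1/(2d+2)}<1$. Then $1/\varepsilon\le k\le2/\varepsilon$ and $k^d\sqrt\eta\le2^d\varepsilon$. The last display is therefore at most $(1+C\varepsilon)J$. The exponent is $1/4$ for $d=1$ and $1/8$ for $d=3$. ∎

**Proof of Corollary 3.7.** We may assume $V(T)<\infty$. Let $\sigma=\frac\pi2\sqrt{V(T)}$ and $\|t\|^2=\sum_jt_j^2/s_j$. Since $\arcsin t_j\le\pi t_j/2$ on $[0,1]$, inequality (4) gives
$$B(T)\ge\sum_ja_jt_j-\sigma\|t\|\qquad\text{for all }t\in[0,1]^n .$$
If $\sigma=0$, take all $c_j=0$. If $\sigma^2\ge\sum_ja_j^2s_j$, take all $c_j=1$.

Otherwise, put $c_j=\min\{1,\lambda/(a_js_j)\}$, and choose $\lambda>0$ by continuity so that $V(T_c)=\sigma^2$. Let $t_j=c_ja_js_j/\lambda\in[0,1]$. Then $t_j=1$ whenever $c_j<1$, and $\sum_ja_jc_jt_j=\sigma^2/\lambda=\sigma\|t\|$. Therefore
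$$B(T_c)=\sum_ja_j(1-c_j)t_j=\sum_ja_jt_j-\sigma\|t\|\le B(T).$$

For sharpness, let $a_j=1$ and $s_j=s$, and fix $\theta\in(0,\pi/2)$. Use one block and $T=n\,m^\sharp_\kappa(\hat t)$, where $\kappa=\theta/(2\cos\theta)$. Lemma C.1 with $g=ws$ gives, as $n\to\infty$,
$$B(T)\le n(\sin\theta-\theta\cos\theta)+O(1),\qquad V(T)\le ns\cos^2\theta+O(\sqrt n).\tag{9}$$
By Proposition 3.1 and Cauchy–Schwarz, for large $n$, any per-pair or affine estimator with worst-case bias at most $B(T)$ has worst-case variance at least $ns(1-B(T)/n)^2$. The ratio of this to $V(T)$ has lower limit at least
$$\Big(\theta+\frac{1-\sin\theta}{\cos\theta}\Big)^2,$$
which tends to $\pi^2/4$ as $\theta\to\pi/2$. ∎
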